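# A Short Proof of the HiDRA Bias Bound in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust aggregators protect an average of gradient vectors when an $\epsilon$ fraction of them is poisoned. The strongest ones have bias independent of the dimension $d$, but to save time they are run on small chunks of coordinates. Choudhary, Kolluri and Saxena showed that their attack, HiDRA, then forces a bias of $\Omega(\sqrt{\epsilon d})\cdot\|\Sigma\|_2^{1/2}$, where $\Sigma$ is the benign covariance.

We give a shorter proof of this theorem, for the same attack with the same parameters. It rests on two facts: a variance is at most the mean squared distance to any point, and the Cauchy–Schwarz inequality. It needs no concentration bound and no comparison between directions. The bound holds for every benign input, with an explicit constant.

## 1. Introduction

Each step of federated training averages vectors supplied by clients, and some clients may lie. A robust aggregator replaces the average by a statistic that a small group of liars cannot move far. The distance they do move it is the *bias*.

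Strong aggregators, such as Filtering [2] and No-Regret [3], keep the bias independent of the dimension by monitoring the largest eigenvalue of the input covariance. This is expensive for large models, so the implementation of Zhu et al. [4] treats small chunks of coordinates separately. Choudhary, Kolluri and Saxena [1] designed HiDRA to pass the eigenvalue test in every chunk at once. Their main result [1, Theorem 1] is that the resulting bias is $\Omega(\sqrt{\epsilon d})\cdot\|\Sigma\|_2^{1/2}$.

Their proof has four steps. It estimates the corrupted mean by a Chernoff bound, uses that estimate to compute the variance along the attack direction, argues that no other direction has more variance, and adds up the chunks.

**Our work.** The corrupted mean is not needed to bound the variance. Measuring squared distances from any other point can only overestimate a variance, so we measure them from the point at which the attacker aims. The overestimate is still within the defender's threshold, in all directions simultaneously. The aggregator therefore returns the plain average, whose bias is given by an identity. Table 1 compares the two arguments.

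*Table 1: The two proofs of the bias bound.*

| Task | Original proof [1] | This paper |
|---|---|---|
| Locate the corrupted mean | Chernoff estimate | Identity and Cauchy–Schwarz |
| Bound the variance along the attack direction | Computed from that estimate | One inequality, independent of the corrupted mean |
| Bound the variance along other directions | Separate comparison lemma | The same inequality |
| Type of guarantee | High probability | Every input |

**Our contribution.** The attack and the theorem are due to [1]. We contribute a short, deterministic proof that invokes no result from the literature. Section 5 identifies the ingredients we have borrowed.

## 2. Background & Problem Setup

The benign input is a list $X=(x_1,\dots,x_n)$ of vectors in $\mathbb{R}^d$, with mean and covariance

$$\mu=\frac1n\sum_{i=1}^n x_i,\qquad \Sigma=\mathrm{Cov}(X)=\frac1n\sum_{i=1}^n(x_i-\mu)(x_i-\mu)^{T}.$$

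The variance of $X$ along a unit vector $v$ is $v^T\Sigma v=\frac1n\sum_i\langle x_i-\mu,v\rangle^2$. Its maximum over $v$ is the spectral norm $\|\Sigma\|_2$.

**Threat model.** Fix $0<\epsilon<\frac12$ with $\epsilon n$ an integer. As in the formal analysis of [1], the attacker knows $X$, the aggregator $f$ and its parameters. It replaces the first $\epsilon n$ vectors to obtain a list $Y=(y_1,\dots,y_n)$, and achieves

$$\mathrm{bias}=\|f(Y)-\mu\|_2.$$

We assume nothing about how $X$ was generated or ordered.

## 3. Robust Aggregators

**Strong aggregators.** The defenses in question follow the template of [1, Algorithm 1]. Given a threshold $\xi$, they first test whether

$$\|\mathrm{Cov}(Y)\|_2\le\xi. \tag{1}$$

If so, they return the arithmetic mean of $Y$. Otherwise they call an outlier removal routine and test again. That routine will never be reached, so its details do not matter here.

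**Chunking.** The chunked aggregator $f$ [1, Algorithm 6] divides the coordinates into $c=\lceil d/m\rceil$ consecutive chunks of size at most $m$, where $m$ is a constant. It runs a strong aggregator on each chunk and concatenates the answers. A superscript $(j)$ denotes restriction to chunk $j$.

**The threshold.** Throughout, $\sigma\ge0$ is defined by $\sigma^2=\xi/\sqrt{20}$. This quantity is called $\sigma_{max}^2$ in [1], where it serves as an upper bound on the benign variance of each chunk:

$$\|\mathrm{Cov}(X^{(j)})\|_2\le\sigma^2\qquad(j=1,\dots,c). \tag{2}$$

The template sets $\xi=k\|\Sigma\|_2$ with $k$ between $\sqrt{20}$ and $9$. For any $k\ge\sqrt{20}$, condition (2) is automatic, because a unit vector in a chunk is also a unit vector in $\mathbb{R}^d$.

## 4. The HiDRA Attack

### 4.1. Warm up: A Single Chunk

Suppose first that there is only one chunk. HiDRA [1, Algorithm 5] takes $s=\mu/\|\mu\|_2$ and sets

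$$z=\sqrt{\frac{\xi-\sigma^2}{\epsilon^2+\epsilon(1-\epsilon)^2}},\qquad y_i=\begin{cases}\mu-zs,& i\le\epsilon n,\\ x_i,& i>\epsilon n.\end{cases} \tag{3}$$

If $\mu=0$, let $s$ be any unit vector. We will use only that $\|s\|_2=1$.

The attacker is aiming to move the mean to

$$p=\mu-\epsilon zs.$$

The actual mean of $Y$ usually misses $p$, since the discarded vectors need not average to $\mu$. Nevertheless, $p$ is the convenient center for the variance bound. It lies at distance $\epsilon z$ from the benign mean and at distance $(1-\epsilon)z$ from the corrupted vectors, which have weight $\epsilon$. These two distances account for the two terms in the denominator of (3).

### 4.2. Many Chunks

In high dimensions, HiDRA applies (3) in every chunk. Let $S\in\mathbb{R}^d$ be the concatenation of the $c$ unit vectors it chooses. Then

$$y_i=\mu-zS\quad(i\le\epsilon n),\qquad \|S\|_2=\sqrt c.$$

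The length of $S$ is the source of the factor $\sqrt d$.

### 4.3. Theoretical Analysis

**Theorem 1.** *For every $X$ satisfying (2), HiDRA achieves*

$$\mathrm{bias}\ge 0.86\,\sigma\sqrt{\epsilon c}$$

*against the chunked aggregator. In particular, if $\xi=k\|\Sigma\|_2$ with $k\ge\sqrt{20}$, then for every $X$,*

$$\mathrm{bias}\ge\frac{0.86}{\sqrt m}\,\sqrt{\epsilon d}\;\|\Sigma\|_2^{1/2}=\Omega(\sqrt{\epsilon d})\cdot\|\Sigma\|_2^{1/2}.$$

*Proof.* We use Lemmas 1.1 and 1.2 below. Each takes one display to prove, and Appendix A gives both proofs in full.

By Lemma 1.1, every chunk passes test (1), so $f(Y)$ is the arithmetic mean of $Y$. Hence

$$\mu-f(Y)=\frac1n\sum_{i\le\epsilon n}(x_i-y_i)=\epsilon zS+r,\qquad r=\frac1n\sum_{i\le\epsilon n}(x_i-\mu). \tag{4}$$

The denominator in (3) is at most $\epsilon^2+\epsilon(1-\epsilon)=\epsilon$, and the numerator is $(\sqrt{20}-1)\sigma^2\ge(1.86\,\sigma)^2$. Thus $\|\epsilon zS\|_2\ge1.86\,\sigma\sqrt{\epsilon c}$. Lemma 1.2, applied to each of the $c$ chunks, gives $\|r\|_2\le\sigma\sqrt{\epsilon c}$. The triangle inequality proves the first claim.

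For the second claim, (2) is automatic, $\sigma\ge\|\Sigma\|_2^{1/2}$, and $c\ge d/m$. ∎

The lemmas concern a list $X$ in any dimension, with mean $\mu$.

**Lemma 1.1.** *If $\|\mathrm{Cov}(X)\|_2\le\sigma^2$ and $Y$ is given by (3) for any unit vector $s$, then $\|\mathrm{Cov}(Y)\|_2\le\xi$.*

**Lemma 1.2.** *The vector $r=\frac1n\sum_{i\le\epsilon n}(x_i-\mu)$ satisfies $\|r\|_2^2\le\epsilon\,\|\mathrm{Cov}(X)\|_2$.*

### 4.4. Does the Shorter Proof Lose Anything?

Besides the asymptotic bound, [1] derives a leading constant and discusses thresholds that vary by chunk. Both follow from the argument above.

**The leading constant.** Apply Lemma 1.2 once, to the whole of $X$. Identity (4) then gives the two-sided estimate

$$\left|\,\mathrm{bias}-\sqrt{\epsilon c}\,\sqrt{\frac{\xi-\sigma^2}{\epsilon+(1-\epsilon)^2}}\,\right|\le\sqrt{\epsilon\,\|\Sigma\|_2}.$$

The main term is $\epsilon z\sqrt c$. It is $\sqrt c$ times the per-chunk expression in [1, Appendix A], evaluated at the variance $\sigma^2$ that HiDRA uses. When $\xi\ge\sqrt{20}\,\|\Sigma\|_2$, the relative error is at most $1/(1.86\sqrt c)$, whatever the value of $n$.

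**Separate thresholds.** Suppose chunk $j$ has its own threshold $\xi_j\ge\sqrt{20}\,\|\mathrm{Cov}(X^{(j)})\|_2$, and HiDRA uses $\xi_j$ there. Apply Theorem 1 to each chunk alone and add the squared biases. Since $0.86/20^{1/4}>0.4$,

$$\mathrm{bias}\ge0.4\sqrt{\epsilon\,(\xi_1+\dots+\xi_c)}.$$

With equal thresholds this is the form $\Omega(\sqrt{\epsilon c})\cdot\sqrt\xi$ stated in [1, Lemma 1.3].

## 5. Related Work

**The original analysis.** The only earlier proof of Theorem 1 that we know of is in [1]. The algebra in our Lemma 1.1, which restores the discarded vectors to the sum and expands around $\mu$, comes from its Appendix A. There it is carried out along $s$, with $p$ standing in for the corrupted mean. Our observation is that the calculation is an upper bound wherever that mean lies, and along every direction. The accumulation of bias over chunks is also from [1].

The two steps we omit need extra hypotheses in any case. First, the Chernoff step places the mean of the surviving vectors within $O(\sigma/\sqrt n)$ of $\mu$ along $s$, which requires a sampling assumption. On the line, put the first $\epsilon n$ points at $\mu+\sigma\sqrt{(1-\epsilon)/\epsilon}$ and the rest at $\mu-\sigma\sqrt{\epsilon/(1-\epsilon)}$. This list has mean $\mu$ and variance $\sigma^2$, yet the survivors' deviation does not shrink with $n$.

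Second, $s$ need not be a direction of maximum variance of $Y$. If all discarded vectors equal $\mu$, then $\mathrm{Cov}(Y)=\Sigma+\epsilon(1-\epsilon)z^2ss^T$, which has $s$ as an eigenvector only if $\Sigma$ does. Our proof shows that neither issue affects the theorem.

**Robust mean estimation.** Lemma 1.2 is standard. It is a form of the fact that bounded variance implies *resilience*, in the sense of Steinhardt, Charikar and Valiant [5]. The survey of Diakonikolas and Kane [6] treats the related notion of stability. Those works use such bounds to limit what an attacker can do. Here the bound shows that discarding benign vectors cannot cancel the attacker's shift.

**Poisoning attacks and defenses.** Baruch et al. [7] had earlier hidden identical corruptions within the benign variance, and Xie et al. [8] had pointed corruptions against the benign mean. More recently, Lee et al. [9] proposed RandEigen, a quasi-linear time aggregator, and evaluated it against HiDRA. It has no fixed threshold test, so Theorem 1 does not apply to it.

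## 6. Conclusion & Future Work

HiDRA passes the spectral test in every chunk on every input satisfying (2), and its $\Omega(\sqrt{\epsilon d})$ bias then follows from one identity. Like the original analysis, ours assumes that the attacker knows the benign mean. A natural next question is which conditions on $X$ give the same guarantee when the attacker estimates that mean from its own vectors.

## Appendix A. Complete Proofs of the Lemmas

Let $v$ be an arbitrary unit vector and put $t_i=\langle x_i-\mu,v\rangle$. Then $\sum_{i=1}^n t_i=0$ and $\frac1n\sum_{i=1}^n t_i^2\le\|\mathrm{Cov}(X)\|_2$.

*Proof of Lemma 1.1.* Let $p=\mu-\epsilon zs$ and $w=z\langle s,v\rangle$, so that $w^2\le z^2$. The number $\langle y_i-p,v\rangle$ equals $-(1-\epsilon)w$ for $i\le\epsilon n$, and $t_i+\epsilon w$ otherwise. The variance of these numbers is $v^T\mathrm{Cov}(Y)v$, and it is at most their mean square. Adding the nonnegative terms $\frac1n(t_i+\epsilon w)^2$ for $i\le\epsilon n$ gives

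$$v^T\mathrm{Cov}(Y)v\le\epsilon(1-\epsilon)^2w^2+\frac1n\sum_{i=1}^n(t_i+\epsilon w)^2\le\sigma^2+\big(\epsilon^2+\epsilon(1-\epsilon)^2\big)z^2=\xi,$$

where the cross term vanishes because $\sum_i t_i=0$. ∎

*Proof of Lemma 1.2.* By Cauchy–Schwarz,

$$\langle r,v\rangle^2=\Big(\frac1n\sum_{i\le\epsilon n}t_i\Big)^2\le\frac{\epsilon}{n}\sum_{i\le\epsilon n}t_i^2\le\epsilon\,\|\mathrm{Cov}(X)\|_2.$$

Now maximize over $v$. ∎
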